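\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\D{{\mathcal D}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\f{{\bf f}}
\def\g{{\bf g}}
\def\k{{\bf k}}
\def\HS{{\rm HS}}
\def\Prob{\mathsf{Prob}}
\def\Var{\mathsf{Var}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{Optimal witness functions for data with an arbitrary marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

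\begin{document}
\maketitle

\begin{abstract}
Consider $M$ independent labeled samples $(\y_j,z_j)$, where the $\y_j$'s have an unknown distribution $\mu^*$. The two classes differ where the function $F(\y)=\EE(z|\y)$ is not zero. We determine how small a difference can be detected when $F$ has H\"older smoothness $\gamma>0$ and $\mu^*$ is an arbitrary measure on a set of box dimension $d$. In both the total variation and the Hellinger distance, the answer is $M^{-2\gamma/(4\gamma+d)}$ if $\gamma\ge d/4$ and $M^{-3\gamma/(4\gamma+2d)}$ if $\gamma<d/4$, up to constant factors. We also find the optimal rate for every amount of additional unlabeled data. The rates are attained by witness functions whose kernels are built from the sample, and no kernel fixed in advance gives a maximum mean discrepancy test that attains them. A version of the test that knows neither $\gamma$ nor $d$ reports cubes in which the classes differ. Its probability of making any false report is controlled for every distribution and every sample size.
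\end{abstract}

\section{Introduction}

Many questions in machine learning come down to deciding whether two classes of data differ, and where. One observes independent pairs $(\y_j,z_j)$, $j=1,\dots,M$, where $\y_j\in\RR^q$ has an unknown distribution $\mu^*$ and $z_j=\pm1$ records the class. The \textbf{discriminative model} $F(\y)=\EE(z|\y)$ vanishes precisely where the classes agree. For equally likely classes, its $L^1(\mu^*)$ norm is the total variation distance between the class distributions, and its $L^2(\mu^*)$ norm is equivalent to their Hellinger distance. The usual tool for exhibiting a difference is a \textbf{witness function} \cite{gretton}, that is, a kernel average of the labels.

Mhaskar, Cloninger, and Cheng \cite{mcc} built a witness function from a Hermite kernel that changes sign and preserves many moments. When $\mu^*$ has a density $f$ and $Ff$ has local smoothness $\gamma$, they proved a local uniform error bound of order $(\log M/M)^{\gamma/(2\gamma+2q)}$. Their work raises three questions. The first, which they pose explicitly, is how to dispense with absolute continuity, since learned features often lie on or near sets of low dimension. The second is how to obtain a valid threshold: the one in their theorem involves an unknown norm, and the permutation threshold used in its place is justified only informally. The third is how small a difference can be detected by any method.

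The known answers depend on the regularity of $\mu^*$. For bounded Lebesgue densities with a smooth difference, the smallest detectable $L^2$ distance is Ingster's rate $M^{-2\gamma/(4\gamma+q)}$; see \cite{ingster, acps, kbw, liyuan, schrab} and, for recent work in this setting, \cite{efs}. Rohde \cite{rohde} gave a multiscale test that locates the differences between two densities. On a smooth manifold of dimension $d$, Cheng and Xie \cite{chengxie} treat densities of smoothness $\gamma\le2$, and detect a difference when the \emph{square} of the distance exceeds $M^{-2\gamma/(4\gamma+d)}$; see also \cite{acps}. Kim, Lee, and Lei \cite{kll} derive tests from regression estimates of $F$, with guarantees at the slower rate of estimation. The closest work to ours is that of Hagrass, Sriperumbudur, and Li \cite{hsl}, who measure the smoothness of $F$ by an integral operator on $L^2(\mu^*)$. They identify the optimal rate when $F$ lies in the reproducing kernel Hilbert space of a bounded kernel, which corresponds to $\gamma>d/2$, or when the eigenfunctions of this unknown operator are uniformly bounded.

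In this paper, $F$ is smooth in the ordinary sense, and the only information used about $\mu^*$ is the number of small cubes needed to carry it. No density, doubling condition, or manifold is required. Our results are the following.
\begin{enumerate}
\item For every smoothness $\gamma>0$ and every box dimension $0<d\le q$, the smallest detectable distance is
$$
M^{-2\gamma/(4\gamma+d)}\quad\mbox{if }\gamma\ge d/4,\qquad\qquad M^{-3\gamma/(4\gamma+2d)}\quad\mbox{if }\gamma<d/4.
$$
Thus, Ingster's rate holds for all measures when $\gamma\ge d/4$, and no test attains it for all measures when $\gamma<d/4$.
\item The loss for $\gamma<d/4$ comes from not knowing $\mu^*$. If unlabeled points bring the total number of points to $N$, the optimal rate is $\max\{M^{-2\gamma/(4\gamma+d)},(M\sqrt N)^{-\gamma/(2\gamma+d)}\}$. If $\mu^*$ has a bounded density on a cube or a manifold, our test attains Ingster's rate without unlabeled points.
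\item A maximum mean discrepancy (MMD) test with a kernel fixed in advance cannot improve on $M^{-\gamma/(2\gamma+d)}$. This applies to the Gaussian kernel with any bandwidth and to the Hermite kernel with any degree.
\item One procedure, with an explicit threshold, examines all dyadic cubes at once. With probability $1-\alpha$, every cube that it reports contains a true difference. Up to a logarithmic factor, it reports a cube under the same condition as a test designed for that cube and for the smoothness and dimension there.
\end{enumerate}

When $\gamma\le1$, binning reduces the problem to testing the closeness of two discrete distributions. The main difficulty is the case $\gamma>1$, where one needs local polynomials and meets two obstacles. The measure $\mu^*$ may stay very close to the zero set of $F$, so that the local moments of $Fd\mu^*$ are much smaller than the norm of $F$. The difference may also be carried by points that a local polynomial fits exactly, so that their labels cannot be checked against any other labels. For $\gamma\ge d/4$, we overcome both obstacles with a moment preserving, leave-one-out kernel that exists on every finite set of points. For $\gamma<d/4$, we show that cancellation at a fine scale forces a signal at a coarser scale, where it is easier to detect.

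Several ingredients are borrowed. Our second kernel is a vector valued form of the statistic of Chan, Diakonikolas, Valiant, and Valiant \cite{cdvv}. The lower bound adapts the device of heavy and light atoms from discrete closeness testing \cite{batu, cdvv, dk}, and the role of $N$ parallels that of the larger sample in \cite{bv, dk}. Discrete tests were combined over dyadic scales in \cite{doba} for the earth mover's distance. Leave-one-out quadratic forms are studied in \cite{kss} under a bound on all the leverages, which is not available here. Significance levels that depend on the scale are used in \cite{ds, rohde}.

Section~\ref{backsect} introduces the notation and the kernels. The theorems are stated in Section~\ref{mainsect}, their implementation is described in Section~\ref{algsect}, and examples are given in Section~\ref{exsect}. The proofs are in Section~\ref{pfsect}.

\section{Background and notation}\label{backsect}

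\subsection{The data}

Let $(\y_j,z_j)$, $j=1,\dots,N$, be i.i.d., with $\y_j\in[0,1)^q$ distributed according to $\mu^*$, and $z_j\in[-1,1]$. Let $F:[0,1)^q\to[-1,1]$ be a Borel function with $\EE(z_j|\y_j)=F(\y_j)$. All the points $\y_j$ are observed. Each label is observed with probability $\vartheta\in(0,1]$, independently of everything else. We denote the set of labeled indices by $I$, reset $z_j=0$ for $j\notin I$, and write $M=\vartheta N$ for the expected number of labels. We assume $M\ge1$. The fully labeled case is $M=N$.

The norm of $L^p(\mu^*)$ is denoted by $\|\cdot\|_p$ and the Euclidean norm by $|\cdot|$. For a matrix $K$, $\|K\|$ is the operator norm and $\|K\|_\HS^2$ is the sum of the squares of the entries. A test has \textbf{level} $\alpha$ if it rejects with probability at most $\alpha$ whenever $\|F\|_1=0$.

If the labels are $\pm1$ and $\int Fd\mu^*=0$, the class distributions are $\mu_\pm=(1\pm F)\mu^*$, and
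$$
\frac12\int|d\mu_+-d\mu_-|=\|F\|_1,\qquad \|F\|_2^2\le\int\left(\sqrt{d\mu_+}-\sqrt{d\mu_-}\right)^2\le2\|F\|_2^2 .
$$
We prove upper bounds for $\|F\|_2$ and lower bounds for $\|F\|_1$. Since $\|F\|_1\le\|F\|_2$, each of them holds for both distances.

\subsection{Function approximation}

For an integer $t\ge0$, let $\D_t$ be the partition of $[0,1)^q$ into half open dyadic cubes of side $2^{-t}$. The number of points $\y_j$ in a cube $Q$, labeled or not, is denoted by $n_Q$. We fix an integer $S\ge1$. Let $V_t$ be the space of functions that coincide on each $Q\in\D_t$ with a polynomial of total degree $<S$. For $0<\gamma\le S$, we define
\be\label{seminorm}
E_t(F)=\min_{P\in V_t}\sup_{\y}|F(\y)-P(\y)|,\qquad |F|_\gamma=\sup_{t\ge0}2^{t\gamma}E_t(F).
\ee
By Taylor's theorem, $|F|_\gamma$ is at most a constant multiple of the H\"older norm of order $\gamma$.

\medskip
\noindent\textbf{Constant convention:}
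The letters $c,c_1,\dots$ denote positive constants that may change from one occurrence to the next. They depend only on $q$, $S$ and the parameters $\gamma,d,A,\beta$ of the statement at hand, and $a\sim b$ means $c_1a\le b\le c_2a$. The letter $C$ denotes a sufficiently large constant of the same kind that appears in a hypothesis. The constants $c$ do not depend on $C$.\qed

Let $D$ be the number of monomials of degree $<S$. For $Q\in\D_t$ with center $\x_Q$, put
$$
\phi_Q(\y)=D^{-1/2}\left(\left(2^t(\y-\x_Q)\right)^{\k}\right)_{|\k|_1<S}\in\RR^D,\qquad \y\in Q.
$$
Then $|\phi_Q|\le1$. By the equivalence of norms in finite dimensions, each polynomial $P$ of degree $<S$ can be written on $Q$ as
\be\label{coeff}
P=u\cdot\phi_Q,\qquad |u|\le c\sup_Q|P|.
\ee

\subsection{Kernels and witness functions}\label{kernsect}

Our kernels are matrices $K$ indexed by $I\times I$ with zero diagonal. They depend on the points and on $I$, but not on the values of the labels. The witness function of $K$ and its correlation with the labels are
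\be\label{witness}
\widehat F_i=\sum_{j\in I}K(i,j)z_j,\qquad T(K)=\sum_{i\in I}z_i\widehat F_i .
\ee

\noindent\textbf{The leave-one-out kernel $\Phi_J$.} Let $J\ge0$ and $I_J=I$. For $t=J,J-1,\dots,0$, let $H_t$ be the orthogonal projection of $\RR^{I_t}$ onto $\{(P(\y_j))_{j\in I_t}:P\in V_t\}$, and put
$$
I_{t-1}=\{i\in I_t: H_t(i,i)>1/2\}.
$$
We define
\be\label{phidef}
\Phi_J(i,j)=\frac{H_t(i,j)}{1-H_t(i,i)},\qquad i\in I_t\setminus I_{t-1},\quad j\in I_t\setminus\{i\},\quad 0\le t\le J,
\ee
and set all other entries to zero. In words, a point of small leverage $H_t(i,i)$ is predicted by least squares from the other points of its cube. The points of large leverage move to the next coarser scale, where they are compared \emph{only with one another}. The entries of $\Phi_J$ may have either sign, and a row defined at scale $t$ reproduces $V_t$.

\medskip
\noindent\textbf{The normalized kernel $\Psi_t$.} If $i\ne j$ are in $I$ and $\y_i,\y_j$ lie in the same $Q\in\D_t$, we put
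\be\label{psidef}
\Psi_t(i,j)=\frac{\phi_Q(\y_i)\cdot\phi_Q(\y_j)}{n_Q}.
\ee
All other entries are zero. The unlabeled points enter only through $n_Q$.

\section{Detection of differences}\label{mainsect}

Choose numbers $\alpha_t\ge0$ with $2\sum_{t\ge0}\alpha_t\le\alpha<1$, and write $\Lambda_t=1+\log(1/\alpha_t)$. The \textbf{witness test} rejects if, for some $t$ with $\alpha_t>0$,
\be\label{test}
T(\Phi_t)>4\Lambda_t\|\Phi_t\|_\HS\qquad\mbox{or}\qquad T(\Psi_t)>4\Lambda_t\|\Psi_t\|_\HS .
\ee
Our main theorem states that the limit of detection is
\be\label{rate}
\varepsilon_{M,N}=\max\left\{M^{-2\gamma/(4\gamma+d)},\ (M\sqrt N)^{-\gamma/(2\gamma+d)}\right\}.
\ee
For $N=M$, the second term is $M^{-3\gamma/(4\gamma+2d)}$, and it is the larger one precisely when $\gamma<d/4$.

\begin{theorem}\label{maintheo}
Let $0<\gamma\le S$, $0<d\le q$, $A\ge1$, and $\alpha,\beta\in(0,1)$. Let $\XX\subseteq[0,1)^q$ be a Borel set that meets at least $2^{td}/A$ and at most $A2^{td}$ cubes of $\D_t$, for every $t\ge0$. The constants below may depend on $\alpha$ as well.

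{\rm (a)} There is a choice of $(\alpha_t)$, depending only on $\alpha,\gamma,d,M,N$, for which the witness test has level $\alpha$ and rejects with probability at least $1-\beta$ whenever
$$
\mu^*(\XX)=1,\qquad |F|_\gamma\le1,\qquad \|F\|_2\ge C\varepsilon_{M,N}.
$$

{\rm (b)} Let $M\ge C$, and let the labels be $\pm1$. Take any test that has level $\alpha$ for all $\mu^*$ carried by $\XX$. Then there exist $\mu^*$ and $F$ with
$$
\mu^*(\XX)=1,\qquad |F|_\gamma\le1,\qquad \int Fd\mu^*=0,\qquad \|F\|_1\ge c\,\varepsilon_{M,N},
$$
for which the test rejects with probability at most $\alpha+\beta$.

{\rm (c)} Suppose in {\rm (b)} that $N=M$ and that the test rejects when $\sum_{i\ne j}z_iz_jG(\y_i,\y_j)>\tau(\y_1,\dots,\y_M)$. Here $\tau$ is any threshold, and $G$ is a symmetric positive semi-definite kernel that may depend on $M$, $\gamma$, and $\XX$, but not on the data. Then {\rm (b)} holds with $M^{-\gamma/(2\gamma+d)}$ in place of $\varepsilon_{M,N}$.
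\end{theorem}

Part (a) follows from a more flexible estimate, which involves only finitely many scales. We write
\be\label{gammadef}
\Gamma(k)=\max\left\{\sqrt k,\ k/\sqrt N\right\},\qquad k\ge1 .
\ee

\begin{theorem}\label{mastertheo}
The witness test has level $\alpha$ for every $\mu^*$. Let $0<\gamma\le S$, $d>0$, $A\ge1$, $\beta\in(0,1)$, and let $J\ge0$ be an integer. Assume that $|F|_\gamma\le A$ and
\be\label{dimcond}
\#\{Q\in\D_t:\mu^*(Q)>0\}\le A2^{td},\qquad 0\le t\le J .
\ee
Let $L$ satisfy $\Lambda_0\le L$ and $\Lambda_t\le L(1+J-t)$ for $1\le t\le J$. Then the test rejects with probability at least $1-\beta$ if
\be\label{master}
\|F\|_2^2\ge C\left(|F|_\gamma^2\,2^{-2J\gamma}+\frac{L\,\Gamma(2^{Jd})}{M}\right).
\ee
If, in addition,
\be\label{flatcond}
\sum_{Q\in\D_t}\mu^*(Q)^2\le A2^{-td},\qquad 0\le t\le J,
\ee
then the same conclusion holds with $\Gamma(k)$ replaced by $\sqrt k$.
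\end{theorem}

We turn to the question of where the classes differ. For each $s\ge0$ and each $R\in\D_s$ with $n_R>0$, we dilate $R$ onto $[0,1)^q$ and apply the witness test to the data in $R$, with
\be\label{localweights}
\alpha_t=\alpha_{R,t}=\frac{\alpha\, n_R}{2N(s+1)(s+2)(t+1)(t+2)} .
\ee
We \textbf{report} $R$ if this test rejects. The procedure does not use $\gamma$, $d$, or $A$. Let $\mu_R$ and $F_R$ denote the conditional distribution $\mu^*(\cdot|R)$ and the restriction of $F$ to $R$, after the dilation. Thus, the $L^2(\mu_R)$ norm of $F_R$ is the root mean square of $F$ over $R$, and $|F_R|_\gamma\le2^{-s\gamma}|F|_\gamma$.

\begin{theorem}\label{localtheo}
{\rm (a)} For every $\mu^*$, $F$, and $N$, with probability at least $1-\alpha$, all reported cubes $R$ satisfy $\int_R|F|d\mu^*>0$.

{\rm (b)} Let $R\in\D_s$ and $m=\mu^*(R)>0$. Suppose that $\mu_R$ and $F_R$ satisfy the hypotheses of Theorem~\ref{mastertheo} for some $\gamma,d,A,\beta,J$, where in \eqref{gammadef} and \eqref{master} the numbers $M$, $N$, $L$ are replaced by
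$$
mM,\qquad mN,\qquad \log\frac{(s+2)(J+2)}{\alpha m}.
$$
Then $R$ is reported with probability at least $1-\beta$.
\end{theorem}

\begin{rem}{\rm
For $R=[0,1)^q$, part (b) gives the rate \eqref{rate} with $M/\log\log M$ in place of $M$, for all $\gamma\le S$ and all $d$ simultaneously. At the other extreme, take $J=0$, so that \eqref{dimcond} is void. A cube of side $h\sim(\log M/M)^{1/(2\gamma+d)}$ and mass at least $h^d$ is then reported, with probability at least $1-\beta$, once the root mean square of $F$ on it exceeds a constant multiple of $(\log M/M)^{\gamma/(2\gamma+d)}$. The corresponding exponent in \cite{mcc}, where the smoothness is imposed on $Ff$, is $\gamma/(2\gamma+2q)$. We do not claim that the logarithmic factor in part (b) is the best possible.
\qed}\end{rem}

\begin{rem}{\rm
Part (a) of Theorem~\ref{localtheo} asserts a difference somewhere in $R$. The sign of $F$ at every point of a region cannot be certified for an atomless $\mu^*$ without a known bound on the smoothness \cite[Proposition~1]{rcs}.
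\qed}\end{rem}

\begin{rem}{\rm
Two samples of fixed size $M$ yield $M$ i.i.d.\ labeled pairs by tossing a fair coin. Conversely, $3M$ labeled pairs contain $M$ points of each class with probability tending to one. Hence, $\varepsilon_{M,M}$ is also the optimal rate for two samples of fixed size.
\qed}\end{rem}

\section{Algorithms}\label{algsect}

\subsection{Implementation of the kernels}

Neither kernel has to be stored. The projection $H_t$ is block diagonal. Its block for $Q\in\D_t$ is $X(X^TX)^+X^T$, where the rows of $X$ are the vectors $\phi_Q(\y_j)$ with $j\in I_t$, $\y_j\in Q$. For $i\in I_t\setminus I_{t-1}$ and $\z=(z_j)_{j\in I_t}$,
$$
\widehat F_i=\frac{(H_t\z)_i-H_t(i,i)z_i}{1-H_t(i,i)},\qquad \sum_j\Phi_J(i,j)^2=\frac{H_t(i,i)}{1-H_t(i,i)}.
$$
Similarly, $T(\Psi_t)$ and $\|\Psi_t\|_\HS$ are obtained from the sums of $z_j\phi_Q(\y_j)$ and of $\phi_Q(\y_j)\phi_Q(\y_j)^T$ over the labeled points in each cube, after subtracting the diagonal terms. Once the points are sorted into cubes, one pass through a scale costs $O(ND^3)$ arithmetic operations.

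\subsection{The local test}

Algorithm~\ref{alg} truncates the procedure of Theorem~\ref{localtheo} at a depth $t_*\ge1$, and costs $O(ND^3t_*^3)$ operations. Truncation preserves part (a) of the theorem, and it preserves part (b) for $s,J\le t_*$.

\begin{algorithm}[h]
\caption{Cubes in which the two classes differ.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the data, a level $\alpha$, an order $S$, and a depth $t_*$.
\FOR{$s=0,\dots,t_*$, each $R\in\D_s$ with $n_R>0$, and $t=0,\dots,t_*$}
\STATE Form $\Phi_t$ and $\Psi_t$ from the points in $R$, dilated to $[0,1)^q$.
\STATE Report $R$ if \eqref{test} holds with $\alpha_t$ given by \eqref{localweights}.
\ENDFOR
\STATE \textbf{Return:} the reported cubes and their witness functions.
\end{algorithmic}
\end{algorithm}

For labels $\pm1$, the threshold $4\Lambda_t\|K\|_\HS$ may be replaced by the $(1-\alpha_t)$ quantile of $T(K)$ under independent fair signs. This is the analogue of the permutation threshold in \cite{mcc}. It is valid because, given the points, the labels in a cube where $F=0$ are independent fair signs. By Lemma~\ref{nulllemma}, it does not exceed the explicit threshold. Therefore, all our results hold for it as well.

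\section{Examples}\label{exsect}

\subsection{Manifolds and noise}

A compact smooth submanifold of $(0,1)^q$ of dimension $d$ satisfies the hypothesis of Theorem~\ref{maintheo}, and H\"older functions on it extend to the cube. A bounded density with respect to its volume implies \eqref{flatcond}. If the two class densities are H\"older of order $\gamma$ and their sum is bounded below, then $F$ has the same smoothness. In this case, Theorem~\ref{mastertheo} detects a distance of order $M^{-2\gamma/(4\gamma+d)}$ for every $\gamma>0$. This doubles the exponent obtained in \cite{chengxie} for $\gamma\le2$. Moreover, \eqref{dimcond} continues to hold, with a larger $A$, for every measure carried by the $2^{-J}$-neighborhood of the manifold.

\subsection{Hermite polynomials and other features}

The kernel $\Phi_J$ can be formed from any finite dimensional spaces $V_t$ of functions on any measurable space, and Proposition~\ref{phiprop} is proved in this generality. Hence, if $\dim V_t\le A2^{td}$ and $E_t(F)\le A2^{-t\gamma}$ with $\gamma\ge d/4$, the rate $M^{-2\gamma/(4\gamma+d)}$ is attained for every $\mu^*$. For instance, let $V_t$ be spanned by the Hermite functions of degree $<4^t$. Then $d=2q$, and the condition on $F$ describes the class $W_{\infty,\gamma}$ of \cite{mcc}. For $\gamma\ge q/2$, we obtain the rate $M^{-\gamma/(2\gamma+q)}$ for every probability measure on $\RR^q$, with no condition on its tails.

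\subsection{Pretrained models}

Let $F_0$, with values in $[-1,1]$, be a model trained on independent data. We may apply our results to the residual labels $(z_j-F_0(\y_j))/2$, whose conditional mean is $(F-F_0)/2$. With probability $1-\alpha$, every reported cube is then one in which the model is wrong.

\section{Proofs}\label{pfsect}

We first show that on any finite set of points, $\Phi_J$ nearly reproduces smooth functions and has a small Hilbert--Schmidt norm (Section~\ref{loosect}). This is enough when the cubes are well populated. When most cubes are empty, we use $\Psi_t$, which detects the local moments of $Fd\mu^*$ from pairs of points. The power of both kernels is estimated in Section~\ref{probsect}. In Section~\ref{uppersect}, we show that one of the two always applies. The lower bounds are proved in Section~\ref{lowersect}.

Throughout, $\f=(F(\y_j))_{j\in I}$, and ``the design'' means the points $\y_1,\dots,\y_N$ together with $I$.

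\subsection{The leave-one-out kernel}\label{loosect}

\begin{prop}\label{looprop}
Let $\Phi_J$ be formed from arbitrary finite dimensional spaces $V_0,\dots,V_J$, and let $r_t$ be the rank of $H_t$. For every design,
\be\label{phinorms}
\|\Phi_J\|_\HS^2\le2\sum_{t=0}^Jr_t,\qquad \|\Phi_J\|\le4\sqrt{J+1},
\ee
\be\label{phibias}
|\f-\Phi_J\f|^2\le4|I|E_J(F)^2+8\sum_{t=0}^{J-1}r_{t+1}E_t(F)^2+2r_0 .
\ee
\end{prop}

\begin{Proof}
The diagonal entries of $H_t$ are non-negative and sum to $r_t$. Hence,
\be\label{few}
|I_{t-1}|\le2r_t,\qquad 0\le t\le J.
\ee
Let $i\in I_t\setminus I_{t-1}$. Since $H_t$ is an orthogonal projection, $\sum_{j\ne i}H_t(i,j)^2=H_t(i,i)(1-H_t(i,i))$. So, the squared norm of row $i$ of $\Phi_J$ is $H_t(i,i)/(1-H_t(i,i))\le2H_t(i,i)$. Summing over $i$ and $t$ gives the first estimate in \eqref{phinorms}.

For $\g\in\RR^I$, let $\g_t$ denote its restriction to $I_t$. By \eqref{phidef},
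$$
(\g-\Phi_J\g)_i=\frac{(\g_t-H_t\g_t)_i}{1-H_t(i,i)},\qquad i\in I_t\setminus I_{t-1}.
$$
The rows indexed by $I_{-1}$ vanish. Therefore,
\be\label{residual}
|\g-\Phi_J\g|^2\le4\sum_{t=0}^J|\g_t-H_t\g_t|^2+|\g_{-1}|^2 .
\ee
The right hand side is at most $(4J+5)|\g|^2$, so that $\|\Phi_J\|\le1+\sqrt{4J+5}\le4\sqrt{J+1}$. For $\g=\f$, we have $|\f_t-H_t\f_t|^2\le|I_t|E_t(F)^2$ and $|\f_{-1}|^2\le|I_{-1}|$. Now \eqref{few} and \eqref{residual} give \eqref{phibias}.
\end{Proof}

\subsection{Probabilistic estimates}\label{probsect}

We use two standard inequalities. The first is Bonami's inequality \cite[Theorem~9.21]{odonnell}: a polynomial $Y$ of degree at most $2$ in independent fair signs satisfies $(\EE|Y|^p)^{1/p}\le(p-1)(\EE Y^2)^{1/2}$ for $p\ge2$. The second is the Efron--Stein inequality \cite[Theorem~3.1]{blm}: if $Z$ is a bounded function of independent variables and $Z_j$ is a bounded function of all of them but the $j$-th, then $\Var(Z)\le\sum_j\EE(Z-Z_j)^2$.

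\begin{lemma}\label{nulllemma}
Let $K$ be a fixed matrix with zero diagonal. Let $\z$ have independent components with mean zero and values in $[-1,1]$. Then for $\Lambda\ge1$,
$$
\Prob\left(\z^TK\z>4\Lambda\|K\|_\HS\right)\le e^{1-\Lambda}.
$$
\end{lemma}

\begin{Proof}
We may assume $K\ne0$. Given $\z$, let $\sigma_j$ be independent signs with means $z_j$. Unconditionally, they are independent fair signs. Put $Y=\sum_{i,j}K(i,j)\sigma_i\sigma_j$. Then $\EE(Y|\z)=\z^TK\z$, and
$$
\EE Y^2=\sum_{i<j}(K(i,j)+K(j,i))^2\le2\|K\|_\HS^2 .
$$
With $p=\Lambda+1$, the inequalities of Jensen and Bonami give $(\EE|\z^TK\z|^p)^{1/p}\le\sqrt2\Lambda\|K\|_\HS$. Since $4>e\sqrt2$, Markov's inequality bounds the probability by $e^{-p}$.
\end{Proof}

\begin{prop}\label{phiprop}
In the setting of Proposition~\ref{looprop}, let $\gamma,d>0$, $0\le B\le A$, and $\Lambda\ge1$. Assume for $0\le t\le J$ that $r_t\le A2^{td}$ almost surely and $E_t(F)\le B2^{-t\gamma}$. Assume also that $\gamma\ge d/4$ or $2^{Jd}\le M$. If
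\be\label{phicond}
\|F\|_2^2\ge C\left(B^22^{-2J\gamma}+\Lambda2^{Jd/2}/M\right),
\ee
then $T(\Phi_J)>4\Lambda\|\Phi_J\|_\HS$ with probability at least $1-\beta$.
\end{prop}

\begin{Proof}
Put $\epsilon=\|F\|_2$ and $k=2^{Jd}$, and note that $M\ge M\epsilon^2\ge C$. Both $|I|$ and $|\f|^2$ are sums of independent variables with values in $[0,1]$, and their means are $M$ and $M\epsilon^2$. By Chebyshev's inequality, with probability at least $1-5/C$,
\be\label{gooddesign}
|I|\le2M,\qquad |\f|^2\ge M\epsilon^2/2\ge C\Lambda\sqrt k/2 .
\ee
We fix such a design. By \eqref{phibias},
$$
|\f-\Phi_J\f|^2\le8MB^22^{-2J\gamma}+cB^2\sum_{t<J}2^{t(d-2\gamma)}+c .
$$
If $\gamma\ge d/4$, the sum is at most $\sum_{t<J}2^{td/2}\le c\sqrt k$. Otherwise, $d>2\gamma$ and $k\le M$, and the sum is at most $ck2^{-2J\gamma}\le cM2^{-2J\gamma}$. In both cases, \eqref{phicond} gives
$$
|\f-\Phi_J\f|^2\le c\left(MB^22^{-2J\gamma}+\sqrt k\right)\le cM\epsilon^2/C\le|\f|^2/4 .
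$$
Consequently, $\f^T\Phi_J\f\ge|\f|^2/2$.

Write $\z=\f+\xi$ on $I$. Given the design, the components of $\xi$ are independent, with mean zero and variance at most $1$. We have
$$
T(\Phi_J)=\f^T\Phi_J\f+\xi^T(\Phi_J+\Phi_J^T)\f+\xi^T\Phi_J\xi .
$$
Since the diagonal of $\Phi_J$ vanishes, the last two terms have mean zero and are uncorrelated. By \eqref{phinorms}, $\|\Phi_J\|_\HS^2\le ck$ and $\|\Phi_J\|^2\le c\sqrt k$. So, the conditional variance of $T(\Phi_J)$ is at most
$$
4\|\Phi_J\|^2|\f|^2+2\|\Phi_J\|_\HS^2\le c\left(\sqrt k|\f|^2+k\right)\le c|\f|^4/C .
$$
With conditional probability at least $1-c/C$, we obtain $T(\Phi_J)\ge|\f|^2/4\ge C\Lambda\sqrt k/8$. This exceeds $4\Lambda\|\Phi_J\|_\HS$ when $C$ is large.
\end{Proof}

The power of the second kernel is governed by the total size of the local moments,
\be\label{wdef}
W_t=\sum_{Q\in\D_t}\left|\int_QF\phi_Q\,d\mu^*\right|\le1 .
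\ee

\begin{prop}\label{psiprop}
Let $\Lambda\ge1$ and $k=2^{td}$. Assume that the inequality in \eqref{dimcond} holds for this $t$, and that $MW_t^2\ge C\Lambda\Gamma(k)$. Then $T(\Psi_t)>4\Lambda\|\Psi_t\|_\HS$ with probability at least $1-\beta$. If the inequality in \eqref{flatcond} also holds for this $t$, then $\Gamma(k)$ may be replaced by $\sqrt k$.
\end{prop}

\begin{Proof}
All sums are over the cubes $Q\in\D_t$ with $p_Q=\mu^*(Q)>0$. Put
$$
b_Q=\frac1{p_Q}\int_QF\phi_Q\,d\mu^*,\qquad Z=\sum_Q(n_Q-1)_+|b_Q|^2,\qquad U=\#\{Q:n_Q\ge2\}.
$$
Then $|b_Q|\le1$ and $W_t=\sum_Qp_Q|b_Q|$. The hypothesis implies $N\ge M\ge C\sqrt k$, and in particular $N\ge2$.

\emph{Step 1: the size of $Z$.} The number $(n_Q-1)_+$ counts the points in $Q$ that are preceded by another point in $Q$. Since $(1-p)^j\le1/(1+jp)$,
$$
\EE(n_Q-1)_+=\sum_{j=0}^{N-1}p_Q\left(1-(1-p_Q)^j\right)\ge\frac{N^2p_Q^2}{4(1+Np_Q)} .
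$$
We have $\sum_Q(1+Np_Q)\le Ak+N$, so the Schwarz inequality gives $\EE Z\ge N^2W_t^2/(4(Ak+N))$. Thus, $\vartheta\EE Z\ge cMW_t^2\min(1,N/k)$. We claim that
\be\label{zlarge}
\vartheta\EE Z\ge cC\Lambda\sqrt{1+\EE U}.
\ee
Indeed, $\Gamma(k)\min(1,N/k)=\sqrt{\min(k,N)}$, and $U\le\min(Ak,N)$. For the last assertion of the proposition, only the case $k>N$ is different. In that case, $\vartheta\EE Z\ge cC\Lambda N/\sqrt k$, while $\EE U\le N^2\sum_Qp_Q^2\le AN^2/k$ and $N^2/k\ge1$. This proves \eqref{zlarge}.

Deleting a point of $Q$ lowers $Z$ by $|b_Q|^2$ if $n_Q\ge2$, and leaves $Z$ unchanged otherwise. The squares of these changes sum to at most $2Z$. By the Efron--Stein inequality, $\Var(Z)\le2\EE Z$. Hence,
\be\label{zconc}
\Prob(Z<\EE Z/2)\le8/\EE Z\le c/C .
\ee

\emph{Step 2: the statistic.} We condition on the cube to which each $\y_j$ belongs, and denote the conditional mean and variance by $\EE'$ and $\Var'$. For $\y_j\in Q$, put $v_j=z_j\phi_Q(\y_j)$. These vectors are conditionally independent, with $\EE'v_j=\vartheta b_Q$ and $\EE'|v_j|^2\le\vartheta$. Let $\xi_j=v_j-\vartheta b_Q$. A cube with $n=n_Q\ge2$ contributes to $T(\Psi_t)$ the amount
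$$
\frac1n\sum_{i\ne j}v_i\cdot v_j=(n-1)\vartheta^2|b_Q|^2+\frac{2(n-1)\vartheta}{n}\sum_jb_Q\cdot\xi_j+\frac1n\sum_{i\ne j}\xi_i\cdot\xi_j .
$$
The last two terms have mean zero and are uncorrelated. Their variances are at most $4(n-1)\vartheta^3|b_Q|^2$ and $2\vartheta^2$. Also, two given points are both labeled with probability $\vartheta^2$. Summing over the cubes, we get
$$
\EE'T(\Psi_t)=\vartheta^2Z,\qquad \Var'(T(\Psi_t))\le\vartheta^2(4\vartheta Z+2U),\qquad \EE'\|\Psi_t\|_\HS^2\le\vartheta^2U .
$$
By \eqref{zconc} and the inequalities of Markov and Chebyshev, each of the following fails with probability at most $\beta/4$:
$$
Z\ge\frac{\EE Z}2,\qquad U\le\frac{4\EE U}\beta,\qquad \|\Psi_t\|_\HS^2\le\frac{4\vartheta^2\EE U}\beta,\qquad
|T(\Psi_t)-\vartheta^2Z|\le2\vartheta\sqrt{\frac{4\vartheta Z+2U}{\beta}} .
$$
When they all hold and $C$ is large, \eqref{zlarge} gives $T(\Psi_t)\ge\vartheta^2Z/2>4\Lambda\|\Psi_t\|_\HS$.
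\end{Proof}

\subsection{Proofs of the upper bounds}\label{uppersect}

\noindent\textsc{Proof of Theorem~\ref{mastertheo}.}
If $\|F\|_1=0$, we apply Lemma~\ref{nulllemma} conditionally on the design. The test then rejects with probability at most $2\sum_t\alpha_t\le\alpha$.

Now assume \eqref{master}, and put $\epsilon=\|F\|_2$, $B=|F|_\gamma$. The argument is the same for both versions of $\Gamma$. If $\gamma\ge d/4$ or $2^{Jd}\le M$, then Proposition~\ref{phiprop} applies, because $r_t\le DA2^{td}$ almost surely and $\Lambda_J\le L$. It remains to treat the case
$$
\gamma<d/4,\qquad 2^{Jd}>M .
$$
We will find a scale $t\le J$ at which Proposition~\ref{psiprop} applies with $\Lambda=\Lambda_t$.

Choose $P_t\in V_t$ with $\sup|F-P_t|\le B2^{-t\gamma}$. Then
$$
\epsilon^2=\int P_0F\,d\mu^*+\sum_{t=1}^J\int(P_t-P_{t-1})F\,d\mu^*+\int(F-P_J)F\,d\mu^* .
$$
By \eqref{master}, $B2^{-J\gamma}\le\epsilon/2$. Hence, the last integral is at most $\epsilon^2/2$. Further, $\sup|P_0|\le1+A$, and $P_t-P_{t-1}\in V_t$ is bounded by $cB2^{-t\gamma}\le c\epsilon2^{(J-t)\gamma}$. Using \eqref{coeff} on each cube, we deduce that
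$$
\epsilon^2\le cW_0+c\epsilon\sum_{t=1}^J2^{(J-t)\gamma}W_t .
$$
Let $\gamma'=(\gamma+d/4)/2$, so that $\gamma<\gamma'<d/4$. Since $\sum_{j\ge0}2^{j(\gamma-\gamma')}$ converges, one of the following two alternatives holds.

The first is $W_0\ge c\epsilon^2$. Then \eqref{master} and $2^{Jd}>M$ give
$$
MW_0^2\ge c\,\frac{(M\epsilon^2)^2}{M}\ge cC^2L^2\,\frac{2^{Jd}}M\ge cC\Lambda_0\Gamma(1).
$$
The second is $W_t\ge c\epsilon2^{-(J-t)\gamma'}$ for some $1\le t\le J$. Since $\Gamma(2^{Jd})\ge2^{(J-t)d/2}\Gamma(2^{td})$ and $d/2>2\gamma'$, we then have
$$
MW_t^2\ge cCL\,2^{(J-t)(d/2-2\gamma')}\Gamma(2^{td})\ge cCL(1+J-t)\Gamma(2^{td})\ge cC\Lambda_t\Gamma(2^{td}).
$$
In either case, Proposition~\ref{psiprop} completes the proof when $C$ is large.
\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}(a).}
Write $\varepsilon=\varepsilon_{M,N}$. The two terms in \eqref{rate} are the solutions of $Mx^2=x^{-d/(2\gamma)}$ and $Mx^2=x^{-d/\gamma}/\sqrt N$. Hence, $M\varepsilon^2=\Gamma(\varepsilon^{-d/\gamma})$. With $J=\lceil\gamma^{-1}\log_2(1/\varepsilon)\rceil$, we obtain
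\be\label{balance}
2^{-J\gamma}\sim\varepsilon,\qquad \Gamma(2^{Jd})\sim M\varepsilon^2 .
\ee
Take $\alpha_0=\alpha/4$, $\alpha_t=\alpha2^{t-J-3}$ for $1\le t\le J$, and $\alpha_t=0$ for $t>J$. The assertion follows from Theorem~\ref{mastertheo} with $L=1+\log(8/\alpha)$.
\qed

\noindent\textsc{Proof of Theorem~\ref{localtheo}.}
There are countably many dyadic cubes. So, almost surely, $F(\y_j)=0$ for every $\y_j$ that lies in a cube $R$ with $\int_R|F|d\mu^*=0$. Given the design, the kernels and the numbers $\alpha_{R,t}$ are fixed. By Lemma~\ref{nulllemma}, the conditional probability that some such cube is reported is at most $2\sum_{R,t}\alpha_{R,t}$. This sum equals $\alpha$, because $\sum_{R\in\D_s}n_R=N$ for each $s$. This proves (a).

The hypothesis of (b) implies $mN\ge mM\ge C$. By Chebyshev's inequality, $n_R\ge mN/2$ with probability at least $1-4/C$. We condition on the set of indices $j$ with $\y_j\in R$, and suppose that $n_R\ge mN/2$. The dilated data in $R$ follow the model of Section~\ref{backsect} with $\mu_R$, $F_R$, a total of $n_R$ points, and $\vartheta n_R\ge mM/2$ expected labels. For $t\le J$,
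$$
1+\log(1/\alpha_{R,t})\le c\log\frac{(s+2)(J+2)}{\alpha m}.
$$
Thus, for large $C$, Theorem~\ref{mastertheo} applies with $\beta/2$ in place of $\beta$. This proves (b).
\qed

\subsection{Proofs of the lower bounds}\label{lowersect}

Both proofs use the following family of functions. Let $J$ be large. Sort the cubes of $\D_J$ that meet $\XX$ by the parities of their $q$ indices, and pick a point of $\XX$ in each cube of the largest class. This gives $2k+1$ \emph{sites} in $\XX$, with $k\sim2^{Jd}$, at mutual $\ell^\infty$ distance at least $2^{-J}$. We name them $\x_0$ and $\x_\ell^\pm$, $1\le\ell\le k$. Fix a $C^\infty$ function $\psi:\RR^q\to[0,1]$ supported in $(-1/2,1/2)^q$ with $\psi(0)=1$. For $\sigma\in\{-1,0,1\}^k$, put
\be\label{bumps}
F_\sigma(\y)=a\sum_{\ell=1}^k\sigma_\ell\left\{\psi\left(2^J(\y-\x_\ell^+)\right)-\psi\left(2^J(\y-\x_\ell^-)\right)\right\},\qquad a=\eta2^{-J\gamma}.
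\ee
Here $\eta\in(0,1)$ will be chosen small, and the constants $c$ below do not depend on it. The bumps have disjoint supports. For $t\le J$, we have $E_t(F_\sigma)\le a$. For $t>J$, Taylor's theorem gives $E_t(F_\sigma)\le ca2^{(J-t)S}\le ca2^{(J-t)\gamma}$. Hence, $|F_\sigma|_\gamma\le c\eta\le1$ for small $\eta$. Our measures will be carried by the sites and give equal mass to $\x_\ell^+$ and $\x_\ell^-$, so that $\int F_\sigma d\mu^*=0$.

\medskip
\noindent\textsc{Proof of Theorem~\ref{maintheo}(b).}
Take $J$ as in \eqref{balance}. Then $a\ge c\eta\,\varepsilon_{M,N}$ and $Ma^2\le c\eta^2\Gamma(k)$. Put $\rho=2N/k$ and $u=\vartheta a^2$.

\emph{Step 1: two random models.} If $k<4N$, we call every pair $\{\x_\ell^+,\x_\ell^-\}$ light. If $k\ge4N$, so that $\rho\le1/2$, each pair is independently heavy with probability $\rho$ and light otherwise. A heavy pair has weight $1$, and a light pair has weight $\rho$. The measure $\mu^*$ gives each pair a mass proportional to its weight, divided equally between its two sites. In the null model, $F=0$. In the alternative model, $F=F_\sigma$, where $\sigma_\ell=0$ for the heavy pairs and the remaining $\sigma_\ell$ are independent fair signs.

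In either model, we draw from each pair an independent Poisson number of observations, with mean equal to its weight. Each observation consists of a uniformly chosen site $\y$ of the pair and a value $z$, which is $\pm1$ with probabilities $\vartheta(1\pm F(\y))/2$ and $0$ (unlabeled) otherwise. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of these observations, averaged over the weights and signs. Each is a product of $k$ identical factors, one for each pair.

\emph{Step 2: the two laws are close.} Consider one pair. Let $w_n$ be the probability that it produces $n$ observations, and $\lambda_n$ the probability that it is light and produces $n$ observations. These are the same in both models. For an observation $(\x_\ell^\pm,z)$, put $\zeta=\pm z$. Given $n$, under the null model, $\zeta_1,\dots,\zeta_n$ are independent with mean $0$ and variance $\vartheta$. The likelihood ratio for the pair is
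$$
1+\frac{\lambda_n}{w_n}\left\{\frac12\prod_{j=1}^n(1+a\zeta_j)+\frac12\prod_{j=1}^n(1-a\zeta_j)-1\right\}.
$$
So, the $\chi^2$ divergence for one pair is
$$
\chi^2=\sum_{n\ge0}\frac{\lambda_n^2}{w_n}\left\{\frac{(1+u)^n+(1-u)^n}2-1\right\},
$$
a sum of non-negative terms. If $k<4N$, then $\lambda_n=w_n=e^{-\rho}\rho^n/n!$, and
$$
(1+\chi^2)^k=\cosh^k(\rho u)\le\exp(k\rho^2u^2/2)=\exp(2M^2a^4/k).
$$
If $k\ge4N$, then $\lambda_n\le\rho^n/n!$ and $w_n\ge\rho/(e\,n!)$. Therefore,
$$
\chi^2\le\frac{e^{1+\rho^2}}{\rho}\left(\cosh(\rho^2u)-1\right)\le2\rho^3u^2,\qquad (1+\chi^2)^k\le\exp(16NM^2a^4/k^2).
$$
In the first case $\Gamma(k)\le2\sqrt k$, and in the second $\Gamma(k)=k/\sqrt N$. In both, $(1+\chi^2)^k\le\exp(c\eta^4)$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\frac12((1+\chi^2)^k-1)^{1/2}$. We choose $\eta$ so that this is at most $\beta/2$.

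\emph{Step 3: return to $N$ observations.} Given the weights, the signs, and the total number of observations, the observations taken in random order are i.i.d.\ from the model of Section~\ref{backsect}. We apply the given test to the first $N$ of them, and accept if there are fewer than $N$. This rule rejects with probability at most $\alpha$ under $\mathbb P_0$, and hence at most $\alpha+\beta/2$ under $\mathbb P_1$.

The total weight is at least $\rho k=2N$. So, by Chebyshev's inequality, there are fewer than $N$ observations with probability at most $2/N$. If $k<4N$, then $\|F\|_1=a$. If $k\ge4N$, the number of heavy pairs has mean $2N$ and exceeds $3N$ with probability at most $2/N$. When it does not, the light pairs have total weight at least $\rho k/4=N/2$, and so $\|F\|_1\ge a/7$. It follows that for some $\mu^*$ and $F_\sigma$ with $\|F_\sigma\|_1\ge a/7$, the test rejects with probability at most $\alpha+\beta/2+4/N\le\alpha+\beta$.
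\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}(c).}
Take $2^J\sim M^{1/(2\gamma+d)}$ in \eqref{bumps}. Then $\omega=a+Ma^2/k\le c\eta$, and we assume $\omega\le1$. We name the sites so that $G(\x,\x)$ is largest at $\x_0$. Let $\mu^*$ give mass $1/2$ to $\x_0$ and mass $1/(4k)$ to every other site. Let the $\sigma_\ell$ be independent fair signs, so that $\|F_\sigma\|_1=a/2$. It suffices to bound the probability of rejection averaged over $\sigma$.

If $G(\x_0,\x_0)=0$, the statistic vanishes, and the probability of rejection is the same as for $F=0$. Otherwise, we normalize $G(\x_0,\x_0)=1$. Then $|G|\le1$ on the sites. Let $\bar K=(G(\y_i,\y_j))$, and let $K$ be this matrix with its diagonal set to zero.

Given the design and $\sigma$, we couple each label $z_j$ with a fair sign $z_j'$, independently for different $j$, so that they differ with probability $|F_\sigma(\y_j)|/2$. Put $T=\z^TK\z$ and $T'=\z'^TK\z'$. Write $\z-\z'=\f+\xi$ and $\z+\z'=\f+\zeta$. The pairs $(\xi_j,\zeta_j)$ are conditionally independent and centered, with $\EE\xi_j^2\le2a$ and $\EE\zeta_j^2\le4$. Since $K$ is symmetric,
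$$
T-T'=\f^TK\f+(\xi+\zeta)^TK\f+\xi^TK\zeta .
$$
The average of $F_\sigma(\y_i)F_\sigma(\y_j)$ over $\sigma$ is zero unless $\y_i$ and $\y_j$ lie in the same pair of sites. The expected number of such $(i,j)$ is at most $M+M^2/k$. Hence, $\EE\,\f^T\bar K\f\le M\omega$ and $\EE|K\f|^2\le M^2\omega$. Since $\bar K$ is positive semi-definite, $|\f^TK\f|\le\f^T\bar K\f+Ma^2$. Since $K$ has zero diagonal, $\EE(\xi^TK\zeta)^2\le16aM^2$. These estimates give
\be\label{couple}
\EE|T-T'|\le cM\sqrt\omega .
\ee

With probability at least $1-4/M$, at least $M/4$ points fall on $\x_0$. Let $Y$ be the sum of their signs $z_j'$. Given such a design and the other signs $z_j'$, we have $T'=(Y+b)^2+b'$ with fixed $b,b'$, and $Y$ takes no value with probability more than $2/\sqrt M$. For $\delta>0$, the values of $Y$ with $\tau-\delta M<T'\le\tau$ lie in two intervals of length at most $\sqrt{\delta M}$. Finally, $\Prob(T'>\tau)\le\alpha$, because the test has level $\alpha$. Together with \eqref{couple}, this yields
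$$
\Prob(T>\tau)\le\alpha+c\left(\sqrt\delta+M^{-1/2}+\sqrt\omega/\delta\right).
$$
We choose first $\delta$ and then $\eta$ small, and take $M$ large. The right hand side is then at most $\alpha+\beta$.
\qed

\end{document}
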